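# Sample Complexity Bounds for Group-Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification under group privacy: changing any $k$ training examples should change the learner's output distribution by at most a constant factor. The usual way to ensure this is to run an $\alpha$-differentially private learner with $\alpha=1/k$. For linear separators on the unit sphere in $\mathbb R^n$, the bounds of Chaudhuri and Hsu (2011) put the cost of this approach at about $kn/\epsilon$ examples for error $\epsilon$.

We ask whether protecting groups is really as expensive as dividing $\alpha$ by $k$. Under pure differential privacy it is. We show that under approximate differential privacy it is polynomially cheaper. The sample complexity of group-private learning of linear separators is $\tilde\Theta((n\sqrt k+k\sqrt n)/\epsilon)$, whether entire examples or only labels are protected. Every learner with $\alpha=1/k$ still needs $\tilde\Omega(kn/\epsilon)$ examples.

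The saving comes from the geometry of the disagreement metric. For any class whose metric has doubling dimension $d$ and Euclidean distortion $\Lambda$, we give a group-private learner using $\tilde O(\Lambda(d\sqrt k+k\sqrt d)/\epsilon)$ examples. For $k\ge d$, this bound is optimal in all four parameters up to logarithmic factors.

## 1 Introduction

A sensitive fact is often spread over several records. Relatives share medical traits, and one person may appear many times under different identifiers. The curator usually cannot tell which records belong together, and must then protect *every* set of $k$ records. Differential privacy (Dwork et al., 2006) offers a simple recipe for this: divide the privacy parameter by $k$. In learning problems, the recipe typically multiplies the sample requirement by $k$.

Chaudhuri and Hsu (2011) explained this cost geometrically, using the doubling dimension $d$ of the disagreement metric. For small $\alpha$ and $\epsilon$, they showed that an $\alpha$-private learner needs $\Omega(d/(\alpha\epsilon))$ examples, even if it knows the unlabeled distribution and protects only the labels. They also showed that this is essentially tight for linear separators on the sphere. Their proof uses just one consequence of privacy: labelings that differ in about $1/\alpha$ places must produce similar outputs. Thus, in their theory, the cost of a small $\alpha$ *is* the cost of protecting groups of size $1/\alpha$.

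Do the two costs still agree if the privacy guarantee has a small additive slack $\beta$? We show that they do not, and that they separate on the very example studied by Chaudhuri and Hsu. Up to logarithmic factors, the sample complexity of learning linear separators on the sphere is as follows.

| Requirement | $\beta=0$ | small $\beta>0$ |
|---|---|---|
| Individuals, at level $1/k$ | $kn/\epsilon$ | $kn/\epsilon$ |
| Groups of size $k$, at level $1$ | $kn/\epsilon$ | $(n\sqrt k+k\sqrt n)/\epsilon$ |

The first column is essentially due to Chaudhuri and Hsu, and we establish the second. The usual recipe therefore wastes a factor of about $\sqrt{\min(k,n)}$. For $k=n$, it uses $n^2/\epsilon$ examples where $n^{3/2}/\epsilon$ suffice.

Our upper bound applies to every class of finite doubling dimension. The hypotheses that nearly fit $m$ examples form a set of diameter about $(d+k)/m$. After mapping this set into Euclidean space, we choose an average of it that moves by only about $\sqrt{k(d+k)}/m$ when $k$ examples change. Hiding this movement with Gaussian noise costs a further factor of $\sqrt d$. The distortion of the map enters the bound, and we show that it must.

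The main difficulty in the lower bounds is that the labels are noiseless and the unlabeled examples are public. The examples cut the space of targets into cells, and the learner knows the shape of every cell. We express its success probability as an integral over cell boundaries, and show that a typical cell has no small set of dominant faces for the learner to exploit. The averaging argument from our algorithm then reappears, this time to limit the effect of a single label.

Our results concern the realizable case with a known unlabeled distribution, and we make no claim of computational efficiency. Section 2 gives definitions, and Section 3 treats pure privacy. Sections 4 and 5 contain the upper and lower bounds for approximate privacy. Longer proofs are deferred to the appendices.

### 1.1 Related work

Our setting is that of Chaudhuri and Hsu (2011), who build on the use of doubling dimension by Bshouty et al. (2009). Beimel et al. (2013) showed that the VC dimension characterizes distribution-free label-private learning. Haghtalab et al. (2020) and Blanchard et al. (2026) studied private learning under restrictions on the unlabeled distribution. All of these works protect single examples.

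Sharp conversions from individual to group privacy are known for concentrated and Gaussian differential privacy (Bun and Steinke, 2016; Dong et al., 2022). They require noise proportional to $k$. For statistics of worst-case datasets, a factor of $k$ is unavoidable, because each record can be repeated $k$ times (see Steinke and Ullman, 2016). That argument does not apply to a sample from a continuous distribution.

The closest earlier savings are in *user-level* privacy, where the cost can grow as $\sqrt k$ (Levy et al., 2021; Ghazi et al., 2023). There the groups are $m/k$ disjoint blocks known to the algorithm, whereas we protect all $\binom mk$ subsets. The generic user-level saving does not carry over to our setting (Section 5.2). We know of no earlier polynomial separation between the two rows of the table above.

**Sources of the techniques.** Our algorithm uses propose-test-release (Dwork and Lei, 2009), and projects after adding Gaussian noise as in Nikolov et al. (2013). Lemma 1 is a local, explicit relative of the Hölder extension theorem of Minty (1970), proved by the usual strong convexity argument. Integrating by parts against a prior is the idea behind score attacks (Cai et al., 2023), which descend from fingerprinting (Bun et al., 2014). Score attacks differentiate a likelihood, which is discontinuous in our problem; Lemmas 3 and 4 address this. Lemma 2 is a variant of the lower bound of Long (1995). The $k\sqrt n$ term parallels the lower bound of Charikar et al. (1998) for random partitions of Euclidean space.

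## 2 Preliminaries

### 2.1 Privacy model

A dataset is a sequence of $m$ examples from $\mathcal X\times\{\pm1\}$.

**Definition 1.** An algorithm $\mathcal A$ is *$(k,\alpha,\beta)$-private* if, for all datasets $S,S'$ that differ in at most $k$ positions and all events $E$,
$$\Pr[\mathcal A(S)\in E]\le e^{\alpha}\Pr[\mathcal A(S')\in E]+\beta. \tag{1}$$
It is *$(k,\alpha,\beta)$-label private* if this holds whenever $S$ and $S'$ also have the same unlabeled parts.

Ordinary differential privacy is the case $k=1$. Chaining (1) shows that a $(1,1/k,\beta)$-private algorithm is $(k,1,ek\beta)$-private. We study group privacy at level $\alpha=1$.

We use basic composition and two standard mechanisms (Dwork and Roth, 2014). Suppose a statistic changes by at most $s$ between the datasets being compared. If it is scalar, Laplace noise of scale $s/\alpha$ gives (1) with $\beta=0$. If it is a Euclidean vector and $\alpha<1$, Gaussian noise of standard deviation greater than $s\sqrt{2\ln(1.25/\beta)}/\alpha$ gives (1).

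### 2.2 Learning model

Fix a hypothesis class $\mathcal H$ and a distribution $\mathcal D$ on $\mathcal X$, both known to the learner. The *disagreement metric* is $\rho(h,h')=\Pr_{x\sim\mathcal D}[h(x)\ne h'(x)]$. Let $S_{X,h}$ denote the sample $X\sim\mathcal D^m$ labeled by $h$. An algorithm *learns $\mathcal H$ with error $\epsilon$* if, for every $h\in\mathcal H$,
$$\Pr[\rho(\mathcal A(S_{X,h}),h)\le\epsilon]\ge 9/10 .$$
Our lower bounds allow outputs outside $\mathcal H$.

The class $\mathcal H_{\rm linear}$ consists of the functions $h_w(x)=\operatorname{sign}\langle w,x\rangle$ for unit vectors $w\in\mathbb R^n$. For this class, $\mathcal D$ is always uniform on the unit sphere, so $\rho(h_w,h_{w'})$ is the angle between $w$ and $w'$ divided by $\pi$.

### 2.3 Additional definitions and notation

An *$r$-packing* has all pairwise distances greater than $r$. An *$r$-cover* has an element within distance $r$ of every point. The *doubling dimension at scale $r$*, written $\mathrm{ddim}_r$, is the least $d$ such that every ball of radius $r$ is covered by at most $2^d$ balls of radius $r/2$. The *doubling dimension* is $\sup_r\mathrm{ddim}_r$. If it is at most $d$, repeated halving shows that for $r\le1$, every $r$-packing of $\mathcal H$ has at most $(4/r)^d$ elements.

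**Definition 2.** A map $\Phi$ from $\mathcal H$ to a Hilbert space has *distortion $\Lambda$ at scale $\epsilon$* if

1. $\|\Phi(h)-\Phi(h')\|\le\Lambda\rho(h,h')$ for all $h,h'$, and
2. $\|\Phi(h)-\Phi(h')\|\ge\epsilon$ whenever $\rho(h,h')>\epsilon$.

Every class of finite doubling dimension has such a map for some finite $\Lambda$: list twice the distances to the points of a finite $(\epsilon/4)$-cover.

The letters $c,C$ denote positive universal constants, which may change from line to line. Tildes hide factors logarithmic in the parameters, including $1/\beta$.

## 3 Lower bounds for learning with pure group privacy

We first record that nothing is saved when $\beta=0$. The proof is the packing argument of Chaudhuri and Hsu.

**Theorem 1.** *Let $d=\mathrm{ddim}_{4\epsilon}(\mathcal H,\rho)$. If a $(k,1,0)$-label private algorithm learns $\mathcal H$ with error $\epsilon$ from $m$ examples, then $m\ge k(d\ln2-2)/(16\epsilon)$.*

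*Proof.* A maximal packing is a cover, so some ball of radius $4\epsilon$, with center $h_0$, contains a $2\epsilon$-packing $P$ of size at least $2^d$. Fix $h\in P$. By Markov's inequality, $S_{X,h}$ and $S_{X,h_0}$ differ in at most $16\epsilon m$ labels with probability at least $3/4$. Applying (1) $j=\lceil16\epsilon m/k\rceil$ times gives
$$\Pr[\rho(\mathcal A(S_{X,h_0}),h)\le\epsilon]\ge e^{-j}(9/10-1/4).$$
These events are disjoint for distinct $h\in P$. Hence $j\ge d\ln2-1$. ∎

For $\mathcal H_{\rm linear}$ and small $\epsilon$, comparing the volumes of spherical caps gives $d=\Omega(n)$. The resulting bound $\Omega(kn/\epsilon)$ is attained, up to logarithmic factors, by Theorem 4 of Chaudhuri and Hsu with $\alpha=1/k$.

This proof compares probabilities of order $2^{-d}$, so it says nothing once $\beta$ is much larger than $2^{-d}$.

## 4 Upper bounds for learning with approximate group privacy

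An arbitrary hypothesis of small empirical error is too unstable for our purpose. We instead use an average of such hypotheses, with weights that trade a small loss against a *large* variance.

**Lemma 1.** *Let $\mathcal G$ be a finite set, let $\Phi$ map $\mathcal G$ into a Hilbert space, and let $t,\Delta>0$. Call $\ell:\mathcal G\to[0,\infty)$ admissible if $\min\ell\le t$ and $\Phi(\{\ell\le3t\})$ has diameter at most $\Delta$. One can assign a vector $a(\ell)$ to each admissible $\ell$ so that:*

1. *$a(\ell)$ lies in the convex hull of $\Phi(\{\ell\le2t\})$;*
2. *if $\ell,\ell'$ are admissible and $\|\ell-\ell'\|_\infty\le s\le t$, then $\|a(\ell)-a(\ell')\|\le\Delta\sqrt{s/t}$.*

The proof is in Appendix A.

### 4.1 Algorithm

Let $\Phi$ have distortion $\Lambda$ at scale $\epsilon$, and let $0<\beta\le1/10$. Fix a maximal $(1/m)$-packing $\mathcal G$ of $\mathcal H$, and set
$$B=\ln\frac2\beta,\quad \Gamma=\ln(100|\mathcal G|),\quad t=100\Gamma+8kB,\quad \Delta=\frac{16\Lambda t}m,\quad \sigma_0=3\Delta\sqrt{\frac{kB}t}.$$

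Let $\ell_S(g)$ count the mistakes of $g\in\mathcal G$ on $S$. Call a pair $g,g'$ *far* if $\|\Phi(g)-\Phi(g')\|>\Delta$, and define
$$\zeta(S)=\max\Big\{\min_g\ell_S(g)-t,\ \ 3t-\min_{g,g'\text{ far}}\max\{\ell_S(g),\ell_S(g')\}\Big\},$$
where an empty minimum is $+\infty$. If $\zeta(S)<0$, then $\ell_S$ is admissible.

> **Algorithm $\mathcal A_{\rm grp}$.**
> **Input:** a private dataset $S$ of size $m$. **Output:** a hypothesis in $\mathcal H$.
>
> 1. Draw Laplace noise $\xi$ of scale $2k$. If $\zeta(S)+\xi\ge-t/2$, return a fixed default hypothesis.
> 2. Let $a=a(\ell_S)$ if $\ell_S$ is admissible, and $a=0$ otherwise.
> 3. Draw a standard Gaussian vector $N$ in the span of $\Phi(\mathcal G)$. Return the $\hat g\in\mathcal G$ whose image is nearest to $a+\sigma_0N$.

### 4.2 Privacy and learning guarantees

**Theorem 2.** *Algorithm $\mathcal A_{\rm grp}$ is $(k,1,\beta)$-private.*

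*Proof.* Let $S,S'$ differ in at most $k$ examples. Then $\|\ell_S-\ell_{S'}\|_\infty\le k$, and so $|\zeta(S)-\zeta(S')|\le k$.

Suppose both values of $\zeta$ are negative. Step 1 satisfies (1) with parameters $(1/2,0)$. By Lemma 1, the vector $a$ changes by at most $\Delta\sqrt{k/t}$, so Step 3 satisfies (1) with parameters $(1/2,\beta)$. Composition gives the claim.

Otherwise, both values are at least $-k$. Each dataset then passes Step 1 with probability at most $\frac12\exp(-(t/2-k)/(2k))\le\beta$. Both output distributions put mass at least $1-\beta$ on the default hypothesis, so (1) holds again. ∎

**Theorem 3.** *Suppose $(\mathcal H,\rho)$ has doubling dimension at most $d$, where $d\ge1$. Algorithm $\mathcal A_{\rm grp}$ learns $\mathcal H$ with error $\epsilon$ whenever*
$$m\ge\frac{C\Lambda}{\epsilon}\Big(d\ln(4m)\sqrt{kB}+kB\sqrt{d\ln(4m)}\Big).$$
*In particular, $\tilde O(\Lambda(d\sqrt k+k\sqrt d)/\epsilon)$ examples suffice.*

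The test in Step 1 also shows that, for large groups, the problem depends only on the disagreement metric. In the spirit of metric privacy (Chatzikokolakis et al., 2013), call a randomized map $K$ from $\mathcal H$ to classifiers an *$(r,\alpha,\beta)$-release* if $K(h)$ and $K(h')$ satisfy (1) whenever $\rho(h,h')\le r$. Its error is $\rho(K(h),h)$.

**Proposition 1.** *Let $0<\beta\le1/10$.*

1. *A $(k,\alpha,\beta)$-label private learner using $m$ examples yields a $(k/(8m),\alpha,\beta+2^{-k})$-release with the same error and failure probability.*
2. *Suppose $\mathcal H$ has an $(r/6400)$-cover of size $N_0$, where $r\le1$. An $(r,\alpha,\beta)$-release yields a $(k,\alpha+1/2,\beta)$-private learner using $O((kB+\ln N_0)/r)$ examples. The error grows by at most $r/2$, and the failure probability by at most $1/20$.*

Theorem 3 and Proposition 1 are proved in Appendix B.

### 4.3 Example: linear separators

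Take $\Phi(h_w)=w/2$. Unit vectors at angle $\vartheta$ have images at distance $\sin(\vartheta/2)$, which lies between $\vartheta/\pi$ and $\vartheta/2$. Thus $\Lambda=\pi/2$ at every scale, and $d=O(n)$. Algorithm $\mathcal A_{\rm grp}$ therefore learns $\mathcal H_{\rm linear}$ from
$$\tilde O\left(\frac{n\sqrt k+k\sqrt n}{\epsilon}\right)$$
examples, while protecting both the features and the labels of every $k$ of them.

## 5 Lower bounds for learning with approximate label privacy

### 5.1 Main results

Throughout this section, $n\ge n_0$ and $\epsilon\le\epsilon_0$ for suitable universal constants. Our first result shows that both terms in Section 4.3 are necessary, even if only the labels are protected.

**Theorem 4.** *Let $\beta\le1/10$. If a $(k,1,\beta)$-label private algorithm learns $\mathcal H_{\rm linear}$ with error $\epsilon$ from $m$ examples, then*
$$m\ge\frac{c\,k\sqrt n}{\epsilon}\qquad\text{and}\qquad m\ln^3(emn)\ge\frac{c\,n\sqrt k}{\epsilon}.$$

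Our second result shows that no choice of learner allows the usual recipe to reach this rate.

**Theorem 5.** *Let $0<\alpha\le1$ and $\beta\le\alpha/\sqrt n$. If a $(1,\alpha,\beta)$-label private algorithm learns $\mathcal H_{\rm linear}$ with error $\epsilon$ from $m$ examples, then*
$$m\ln^3(emn)\ge\frac{c\,n}{\alpha\epsilon}.$$

Setting $\alpha=1/k$ completes the table in Section 1. The proofs are in Appendix C.

### 5.2 Example: several independent separators

Let $\mathcal H^{(q)}$ consist of one linear separator on each of $q$ disjoint, equally likely copies of the sphere. Its disagreement metric is the average of the $q$ individual metrics. This is within a constant factor of a norm on $\mathbb R^{qn}$, so the doubling dimension is $O(qn)$. The map $(w_1,\dots,w_q)/(2\sqrt q)$ has distortion $(\pi/2)\sqrt q$ at every scale.

**Corollary 1.** *For $\beta\le1/10$, every $(k,1,\beta)$-label private algorithm that learns $\mathcal H^{(q)}$ with error $\epsilon$ needs $\Omega(qk\sqrt n/\epsilon)$ examples.*

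Since $q\sqrt n=\sqrt q\cdot\sqrt{qn}$, the term $\Lambda k\sqrt d/\epsilon$ in Theorem 3 is necessary for distortions ranging from constant to order $\sqrt d$. This term dominates when $k\ge d$. For $n=n_0$ the lower bound is $\Omega(kd/\epsilon)$, so the doubling dimension alone guarantees no saving.

## A Proof of Lemma 1

Put $\lambda=\Delta^2/t$. For a probability vector $\mu$ on $\mathcal G$, let $a_\mu=\sum_g\mu_g\Phi(g)$ and
$$F_\ell(\mu)=\lambda\sum_g\mu_g\ell(g)-\sum_g\mu_g\|\Phi(g)\|^2+\|a_\mu\|^2 .$$
Let $\mu$ minimize $F_\ell$ among probability vectors supported on $\{\ell\le3t\}$, and define $a(\ell)=a_\mu$.

The partial derivative of $F_\ell$ in $\mu_g$ is
$$\lambda\ell(g)-\|\Phi(g)-a_\mu\|^2+\|a_\mu\|^2.$$
Every $g$ in the support of $\mu$ minimizes this expression over $\{\ell\le3t\}$. Comparing $g$ with a minimizer of $\ell$ gives
$$\lambda\ell(g)\le\lambda t+\|\Phi(g)-a_\mu\|^2\le\lambda t+\Delta^2=2\lambda t.$$
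This proves the first claim.

Let $\mu'$ be the minimizer chosen for $\ell'$. Its support lies in $\{\ell'\le2t\}\subseteq\{\ell\le3t\}$, so it is feasible for $\ell$. Expanding the quadratic $F_\ell$ around its constrained minimizer gives
$$F_\ell(\mu')\ge F_\ell(\mu)+\|a_{\mu'}-a_\mu\|^2.$$
The same holds with the roles of $\ell$ and $\ell'$ exchanged. Adding the two inequalities yields the second claim:
$$2\|a_{\mu'}-a_\mu\|^2\le\lambda\sum_g(\mu'_g-\mu_g)(\ell(g)-\ell'(g))\le2\lambda s. \qquad ∎$$

## B Proofs from Section 4

### B.1 Proof of Theorem 3

Let $h$ be the target, and choose $g_0\in\mathcal G$ with $\rho(g_0,h)\le1/m$. Consider the following events.

- **(a)** $\ell_S(g_0)\le t/4$. Since $t\ge400$, Markov's inequality bounds the failure probability by $1/100$.
- **(b)** $\ell_S(g)>4t$ for every $g\in\mathcal G$ with $\rho(g,h)\ge8t/m$. Chernoff's bound gives failure probability at most $|\mathcal G|e^{-t}\le1/100$.
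- **(c)** $\xi<t/4$. This fails with probability at most $\frac12e^{-B}\le1/40$.
- **(d)** $\langle N,\Phi(g)-\Phi(g_0)\rangle\le\sqrt{2\Gamma}\,\|\Phi(g)-\Phi(g_0)\|$ for every $g\in\mathcal G$. This fails with probability at most $|\mathcal G|e^{-\Gamma}=1/100$.

All four hold with probability greater than $9/10$. Assume that they do.

A far pair is at $\rho$-distance greater than $16t/m$, so by (b) one of its members makes more than $4t$ mistakes. Together with (a), this gives $\zeta(S)\le-3t/4$. Hence $\ell_S$ is admissible, and by (c) the algorithm passes Step 1. Lemma 1 and (a) give $\|a-\Phi(g_0)\|\le\Delta$.

The point $\Phi(\hat g)$ is at least as close to $a+\sigma_0N$ as $\Phi(g_0)$ is. Therefore
$$\|\Phi(\hat g)-\Phi(g_0)\|^2\le2\langle a+\sigma_0N-\Phi(g_0),\ \Phi(\hat g)-\Phi(g_0)\rangle.$$
Using (d) and substituting the parameters,
$$\|\Phi(\hat g)-\Phi(h)\|\le2\Delta+2\sigma_0\sqrt{2\Gamma}+\frac\Lambda m\le\frac{C\Lambda}m\Big(\Gamma\sqrt{kB}+kB\sqrt\Gamma\Big).$$
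Since $|\mathcal G|\le(4m)^d$, we have $\Gamma\le5d\ln(4m)$. The hypothesis on $m$ thus makes the right side smaller than $\epsilon$. By Definition 2, $\rho(\hat g,h)\le\epsilon$. ∎

### B.2 Proof of Proposition 1

For the first part, let $K(h)=\mathcal A(S_{X,h})$ with $X\sim\mathcal D^m$. If $\rho(h,h')\le k/(8m)$, the two labelings of $X$ differ in $k$ or more places with probability at most $(e/8)^k\le2^{-k}$. For all other $X$, inequality (1) applies.

For the second part, let $\mathcal G$ be the given cover, and set $m=\lceil16(\Gamma+8kB)/r\rceil$ and $t=rm/16$. Run Step 1, now calling a pair far when its $\rho$-distance exceeds $r$. If the test passes, return $K(g_S)$, where $g_S$ minimizes $\ell_S$.

Suppose $S,S'$ differ in at most $k$ examples and both values of $\zeta$ are negative. Then $g_S$ and $g_{S'}$ each make at most $t+k\le3t$ mistakes on $S$, so $\rho(g_S,g_{S'})\le r$. Composition gives (1) with parameters $(\alpha+1/2,\beta)$. The other case is as in Theorem 2.

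For accuracy, the element $g_0$ of $\mathcal G$ nearest to $h$ satisfies $\mathbb E\,\ell_S(g_0)\le t/400$. Events (a)–(c) above therefore hold with probability at least $19/20$. On these events the test passes and $\rho(g_S,h)<8t/m=r/2$. ∎

## C Proofs from Section 5

### C.1 A Gaussian model

Set
$$p=n-1,\qquad R=200\epsilon\le1/2,\qquad \sigma=R/\sqrt p,\qquad L=\ln(emp).$$
Draw independent standard Gaussian vectors $x_i=(u_i,v_i)\in\mathbb R^p\times\mathbb R$, and write $X=(x_1,\dots,x_m)$. The learner receives their directions, which are uniform on the sphere. The target is
$$h_\theta(u,v)=\operatorname{sign}(\langle\theta,u\rangle+v),\qquad\text{where }\theta=\sigma z,\quad z\sim N(0,I_p).$$
Throughout this appendix, we assume only that the learner has error at most $\epsilon$ with probability at least $7/10$, *on average over this prior*.

The angle between $(\theta,1)$ and $(\theta',1)$ is at most $\|\theta-\theta'\|$. If $\theta$ and $\theta'$ lie in the unit ball, the sine of this angle is at least $\|\theta-\theta'\|/2$.

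Fix a finite $\epsilon$-cover of the unit ball by nonzero points of the ball. Let $\hat\theta$ be the point of the cover whose classifier is nearest to the learner's output. If $\|\theta\|\le1$ and the learner succeeds, then $\rho(h_{\hat\theta},h_\theta)\le3\epsilon$, and so $\|\hat\theta-\theta\|\le19\epsilon$. The unit vector $\hat\nu=\hat\theta/\|\hat\theta\|$ then satisfies $\langle\hat\nu,\theta\rangle\ge\|\theta\|-38\epsilon$. For large $n_0$, we have $0.9R\le\|\theta\|\le2R$ with probability at least $0.99$. Hence
$$\Pr\big[\|\hat\theta-\theta\|\le19\epsilon\ \text{ and }\ \langle\hat\nu,z\rangle\ge\sqrt p/2\big]\ge2/3. \tag{2}$$

The vector $\hat\nu$ takes values in a finite set $\mathcal V$ and inherits the learner's privacy. For fixed $X$, let $P_y$ be its distribution when the label vector is $y\in\{\pm1\}^m$. Let $y(z)$ denote the true label vector, and put
$$E_z=\{\nu\in\mathcal V:\langle\nu,z\rangle\ge\sqrt p/2\}.$$

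### C.2 Some lemmas

**Lemma 2.** *Let $r=p/(60m\sqrt L)$. If a learner as in C.1 exists, then every estimator $\tilde\theta$ computed from the $m$ labeled examples satisfies $\Pr[\|\tilde\theta-\theta\|\le2r]\le2/p$.*

*Proof.* Let $J=\{i:|v_i|\le3R\sqrt L\}$ and $M=\max\{3mR\sqrt L,\,p\}$, so that $\mathbb E|J|\le M$. Let $\mathcal E$ be the event that $\|\theta\|\le2R$ and $|\langle\theta,u_i\rangle|\le3R\sqrt L$ for all $i$. Chebyshev's inequality and the Gaussian tail bound give
$$\Pr[\mathcal E^c]\le\frac2{9p}+2me^{-L}\le\frac1p.$$

On $\mathcal E$, each label outside $J$ equals $\operatorname{sign}v_i$. The hyperplanes indexed by $J$ cut $\mathbb R^p$ into at most $\sum_{j\le p}\binom{|J|}j$ regions. Given $X$ and the estimator's coins, this bounds the number of values that $\tilde\theta$ takes on $\mathcal E$. The expectation of the bound is at most $\sum_{j\le p}M^j/j!\le(eM/p)^p$.

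A ball of radius $s$ has volume at most $(2\pi e/p)^{p/2}s^p$, and thus prior mass at most $(\sqrt e\,s/R)^p$. Taking $s=pR/(10M)$ gives
$$\Pr[\|\tilde\theta-\theta\|\le s]\le1/p+(e^{3/2}/10)^p\le2/p.$$
If $M=p$, then $s=20\epsilon$, and the estimator $\hat\theta$ contradicts this by (2). So $M=3mR\sqrt L$, which means $s=2r$. ∎

For fixed $X$, the label vector partitions the space of $z$ into polyhedral cells $\mathcal C_y$. Let $\gamma$ denote the standard Gaussian density and measure, and let $H_i=\{z:\sigma\langle z,u_i\rangle+v_i=0\}$. For a cell of positive measure, define the *face weights*
$$b_i(y)=\frac1{\sigma\|u_i\|\,\gamma(\mathcal C_y)}\int_{H_i\cap\partial\mathcal C_y}\gamma\,dA .$$
Thus $b_i(y)$ is the one-sided posterior density of the margin $\langle\theta,u_i\rangle+v_i$ at zero. Write $b=(b_i(y(z)))_{i\le m}$. The next lemma says that these weights are spread over roughly $p$ faces or more.

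**Lemma 3.** *We have $\mathbb E\|b\|_1\le m$ and $\mathbb E\|b\|_2\le CmL^{5/2}/\sqrt p$.*

*Proof.* Fix $i$, and condition on the other $m-1$ labeled examples. The posterior $\Pi$ of $\theta$ is a Gaussian restricted to a polyhedron, so it is log-concave. Let $\Sigma$ be its covariance. If $\operatorname{tr}\Sigma<r^2$, then $\theta$ is within $2r$ of its posterior mean with probability at least $3/4$. Lemma 2, applied to this mean, gives
$$\Pr[\operatorname{tr}\Sigma<r^2]\le3/p. \tag{3}$$

The pair $(u_i,v_i)$ is independent of $\Pi$ and $\theta$. Given $\Pi$ and $u_i$, let $f$ and $F$ be the density and distribution function of $\langle\theta,u_i\rangle$, and let $s^2=u_i^\top\Sigma u_i$. Marginals of log-concave distributions are log-concave, and a log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ (Lovász and Vempala, 2007). So $f\le1/s$.

Put $\omega=-v_i$. With probability $F(\omega)$, the $i$th label is negative and $b_i=f(\omega)/F(\omega)$. Otherwise $b_i=f(\omega)/(1-F(\omega))$. Since the density of $\omega$ is at most $1/2$,
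$$\mathbb E[b_i\mid\Pi,u_i]=2\,\mathbb E_\omega f(\omega)\le1.$$
This proves the first claim. The same calculation, with the substitutions $x=F(\omega)$ and $x=1-F(\omega)$, gives
$$\mathbb E[b_i\min(b_i,m)\mid\Pi,u_i]\le\int_0^1\min\Big(\frac1{sx},m\Big)dx\le L\,m^{1/L}s^{-1+1/L}. \tag{4}$$
The last step uses $\min(A,m)\le m^{1/L}A^{1-1/L}$.

Given $\Pi$, the ratio $s^2/\operatorname{tr}\Sigma$ is a convex combination of squared standard Gaussians. A standard Gaussian $g$ satisfies $\mathbb E|g|^{-1+1/L}\le1+L\le2L$. By Jensen's inequality, whenever $\operatorname{tr}\Sigma\ge r^2$, the average of (4) over $u_i$ is at most
$$2L^2(mr)^{1/L}/r\le2eL^2/r.$$
In all cases, the integral in (4) is at most $m$. Set $W=\sum_ib_i\min(b_i,m)$. Using (3),
$$\mathbb EW\le m\big(2eL^2/r+3m/p\big)\le Cm^2L^{5/2}/p.$$
Separating the coordinates of $b$ that exceed $m$ gives $\|b\|_2\le\sqrt W+W/m$. Taking expectations proves the second claim. ∎

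**Lemma 4.** *Suppose that for each $X$ and $y$ we are given a measure $Q_y$ on $\mathcal V$ of mass at most $1$, and a positive semidefinite matrix $M_y$ of trace at most $2$. Write $\|u\|_y=(u^\top M_yu)^{1/2}$. Assume that for all $u\in\mathbb R^p$ and all $y,y'$ differing in one label,*
$$\sum_{\nu\in\mathcal V}|\langle u,\nu\rangle|\,|Q_y(\nu)-Q_{y'}(\nu)|\le\tau\big(\|u\|_y+\|u\|_{y'}\big). \tag{5}$$
*Then $\mathbb E\,Q_{y(z)}(E_z)\le2e^{-p/8}+C\tau RmL^3/p$.*

*Proof.* Let $\varphi$ and $\Psi$ be the standard normal density and distribution function. Put $t_0=\sqrt p/2$ and $\eta=1-\Psi(t_0)\le e^{-p/8}$. Define the continuous function
$$\psi(x)=\begin{cases}-\eta\,\Psi(x)/\varphi(x)&x\le t_0,\\ -(1-\eta)(1-\Psi(x))/\varphi(x)&x\ge t_0.\end{cases}$$
Away from $t_0$, it satisfies $\psi'(x)-x\psi(x)=\mathbf 1[x\ge t_0]-\eta$. Also $|\psi|\le1/t_0$, because $\Psi/\varphi$ is increasing and $1-\Psi(x)\le\varphi(x)/x$ for $x>0$.

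Fix $X$. For each $\nu\in\mathcal V$, the vector field $\gamma(z)\psi(\langle\nu,z\rangle)\nu$ has divergence $(\mathbf 1[\nu\in E_z]-\eta)\gamma(z)$. Apply the divergence theorem on $\mathcal C_y$, multiply by $Q_y(\nu)$, and sum over $y$ and $\nu$. Gaussian decay removes any contribution from infinity.

Almost surely the hyperplanes are distinct. Each face in $H_i$ then separates two cells whose labels differ only at $i$, and their outward normals are $\pm u_i/\|u_i\|$. Pairing these two contributions and using (5),
$$\mathbb E_z\,Q_{y(z)}(E_z)\le\eta+\frac{\sigma\tau}{t_0}\,\mathbb E_z\sum_ib_i\|u_i\|_{y(z)}. \tag{6}$$

Call $X$ *good* if $\sum_{i\in I}u_iu_i^\top$ has operator norm at most $12pL$ for every set $I$ of at most $p$ indices. A standard Gaussian matrix with at most $p$ rows and $p$ columns has norm greater than $2\sqrt p+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x^2=2p\ln(em)$ and a union bound over the at most $m^p$ maximal sets $I$. This shows that $X$ is good with probability at least $1-e^{-p}$.

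Suppose $X$ is good. The $p$ largest values of $\|u_i\|_y^2$ (all of them, if $m\le p$) sum to at most $24pL$, and each remaining value is at most $24L$. Applying Cauchy–Schwarz to the former,
$$\sum_ib_i\|u_i\|_y\le5\sqrt L\,\big(\sqrt p\,\|b\|_2+\|b\|_1\big).$$
When $X$ is not good, bound the left side of (6) by $1$. The claim now follows from Lemma 3, since $\sigma/t_0=2R/p$. ∎

### C.3 Proof of Theorem 4

**The first bound.** Let $s=10/\sqrt p$, draw an independent $g\sim N(0,I_p)$, and put
$$z'=\sqrt{1-s^2}\,z+sg,\qquad g'=\sqrt{1-s^2}\,g-sz.$$
Then $z'$ and $g'$ are independent standard Gaussians, and $g=sz'+\sqrt{1-s^2}\,g'$. Let $\hat\nu$ and $\hat\nu'$ be the outputs on the same $X$ with labels $y(z)$ and $y(z')$, respectively.

Since $g$ is independent of $\hat\nu$, we have $\Pr[\langle\hat\nu,g\rangle\ge5/2]\le0.01$. By (2), $s\langle\hat\nu',z'\rangle\ge5$ with probability at least $2/3$. Since $\langle\hat\nu',g'\rangle$ is standard normal, it follows that $\Pr[\langle\hat\nu',g\rangle\ge5/2]\ge0.65$.

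Let $Z$ count the positions where $y(z)$ and $y(z')$ differ. Applying (1) conditionally on $X,z,g$ gives
$$0.65\le0.01e+\beta+\Pr[Z>k].$$
Thus $\Pr[Z>k]\ge1/2$, and so $\mathbb EZ\ge k/2$.

On the other hand, $\mathbb E\|z-z'\|^2\le2ps^2=200$. Hence $\mathbb EZ\le m\sigma\sqrt{200}/\pi\le5m\sigma$. We conclude that
$$m\ge\frac k{10\sigma}=\frac{k\sqrt p}{2000\epsilon}.$$

**The second bound.** Fix $X$. For $k\ge2$, apply Lemma 1 with
$$\mathcal G=\{\pm1\}^m,\qquad\Phi(y')=\sqrt{P_{y'}}\in\mathbb R^{\mathcal V},\qquad t=k/2,\qquad\Delta=\sqrt2 .$$
The Hamming distance to any $y$ is an admissible loss; let $a_y$ be the resulting vector. For $k=1$, let $a_y=\sqrt{P_y}$. In both cases, $a_y$ is an average of vectors $\sqrt{P_{y'}}$ with $y'$ within distance $k$ of $y$. Moreover, $\|a_y-a_{y'}\|\le2/\sqrt k$ whenever $y$ and $y'$ differ in one label.

Define $Q_y(\nu)=a_y(\nu)^2$ and $M_y=\sum_\nu Q_y(\nu)\nu\nu^\top$. The mass of $Q_y$ and the trace of $M_y$ both equal $\|a_y\|^2\le1$. Factoring $a_y^2-a_{y'}^2$ and applying Cauchy–Schwarz gives (5) with $\tau=2/\sqrt k$.

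It remains to check that $Q_y$ retains some accuracy. For $y'$ within distance $k$ of $y$, privacy gives $\sum_\nu(P_y(\nu)-eP_{y'}(\nu))_+\le\beta$. So for every $E\subseteq\mathcal V$,
$$\sum_{\nu\in E}\sqrt{P_y(\nu)P_{y'}(\nu)}\ge\sum_{\nu\in E}\min\{P_y(\nu),P_{y'}(\nu)\}\ge\frac{P_y(E)-\beta}e.$$
Average this with the weights that define $a_y$, and apply Cauchy–Schwarz, to obtain
$$Q_y(E)\ge(P_y(E)-\beta)_+^2/e^2.$$
By (2) and Jensen's inequality, $\mathbb E\,Q_{y(z)}(E_z)\ge(2/3-1/10)^2/e^2\ge1/25$. For large $n_0$, Lemma 4 now gives $mL^3\ge cp\sqrt k/R$. ∎

### C.4 Proof of Theorem 5

Take $Q_y=P_y$ and $M_y=\sum_\nu P_y(\nu)\nu\nu^\top+I_p/p$. For $y,y'$ differing in one label, we have pointwise
$$|P_y-P_{y'}|\le(e^\alpha-1)P_y+(P_y-e^\alpha P_{y'})_++(P_{y'}-e^\alpha P_y)_+ .$$
By privacy, each of the last two terms has total mass at most $\beta$. Since $e^\alpha-1\le2\alpha$ and $\beta\le\alpha/\sqrt p$, the left side of (5) is at most
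$$2\alpha\|u\|_y+2\beta\|u\|\le4\alpha\|u\|_y.$$
Lemma 4 with $\tau=4\alpha$, together with (2), gives $mL^3\ge cp/(\alpha R)$. ∎

### C.5 Proof of Corollary 1

Given a learner for $\mathcal H^{(q)}$ that uses $m$ examples, we build a learner for $\mathcal H_{\rm linear}$ that uses $\lfloor10m/q\rfloor$.

Choose a copy $j$ uniformly at random. Draw targets for the other copies independently from the prior of C.1, with $10\epsilon$ in place of $\epsilon$. Assign each of $m$ positions to a uniformly random copy. Fill the positions of copy $j$ with distinct input examples, and simulate the remaining positions. If there are too few input examples, return a fixed classifier. Otherwise, run the given learner and return the restriction of its output to copy $j$. Each input label is used at most once, so this algorithm is $(k,1,\beta)$-label private.

Let the input target be drawn from the same prior. With an unlimited supply of input examples, $j$ would be independent of the resulting targets and dataset. When the overall error is at most $\epsilon$, at least $9/10$ of the copies have error at most $10\epsilon$. By Markov's inequality, the actual supply runs out with probability at most $1/10$. The new learner therefore has error at most $10\epsilon$ with probability at least $0.81-0.1>7/10$.

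The first bound in C.3 now applies, and gives $10m/q\ge ck\sqrt n/\epsilon$. ∎
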